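# How Many Samples Replace an Importance Weight? Tight Bounds for Geometric Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric Resampling (GR), due to Neu and Bartók (2016), builds loss estimates from samples of a forecaster's action distribution. Under semi-bandit feedback it needs at most $d$ samples per round on average, whatever the horizon $T$. Its authors proposed a matrix version for full-bandit feedback. We prove that no full-bandit version can be comparably cheap. With $n\ge d$ samples per round from an exponentially weighted forecaster, the optimal regret against an expert of prior mass $e^{-A}$ is, up to logarithmic factors,
$$\max\Big\{\sqrt{dAT},\ \big(d^3A^2T^3/n\big)^{1/5}\Big\}.$$
Thus $\sqrt T$ regret requires about $\sqrt T$ samples per round. The lower bound allows arbitrary memory, exploration and bias, and its actions are binary vectors with four ones. The upper bound comes from a new estimator. For semi-bandit feedback with actions of size $m$, we obtain the bias and variance guarantees of GR from $d/m$ samples, and we determine the trade-off between samples and variance exactly.

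**Keywords:** online learning, bandit problems, importance weighting, geometric resampling, lower bounds

## 1. Introduction

Importance weighting turns a full-information forecaster into a bandit algorithm, provided that the forecaster's action probabilities are known. Often one can only sample from the forecaster. Neu and Bartók (2016) showed that this is a mild restriction under semi-bandit feedback. The waiting time until a coordinate reappears can replace its inverse probability, at the price of $d$ samples per round and a factor of two in the variance. These properties hold for every action distribution, so GR can be wrapped around a black box.

Their paper ends by suggesting two further uses of the method. One is for exponentially weighted forecasters whose probabilities are hard to compute. The other is for full-bandit feedback, through a matrix geometric series. We ask how many samples any such method needs. The answer can be lowered to $d/m$ under semi-bandit feedback, but it must grow polynomially with the horizon under full-bandit feedback.

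### 1.1 Learning With Sample Access

Let $\mathcal S\subseteq\{0,1\}^d$ with $d\ge2$ and $\|v\|_1\le m$ for all $v\in\mathcal S$. In round $t$ the learner plays $V_t\in\mathcal S$ and loses $V_t^\top\ell_t$, where $\ell_t\in[0,1]^d$. Under *semi-bandit* feedback it sees $\ell_{t,i}$ for each $i$ with $V_{t,i}=1$. Under *full-bandit* feedback it sees only $V_t^\top\ell_t$.

We call the learner a *wrapper*. It has the access to a forecaster that GR uses: it can sample actions and submit loss vectors. The forecaster is the exponentially weighted average (EWA) over a finite set of experts. The experts, their advice and their prior $\pi$ are hidden from the wrapper.

> **For $t=1,\dots,T$:**
>
> 1. Each expert $f$ recommends $v_t(f)\in\mathcal S$, and the environment fixes $\ell_t$. Let $p_t$ be the law of $v_t(f)$ when $f$ is drawn with probability proportional to $\pi(f)\exp\big(-\sum_{s<t}v_s(f)^\top g_s\big)$.
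> 2. The wrapper plays any $V_t\in\mathcal S$ and receives feedback. Before and after playing, it may draw independent samples from $p_t$, deciding sequentially when to stop.
> 3. The wrapper submits any vector $g_t\in\mathbb R^d$.

*Figure 1: Learning with sample access. The learning rate is absorbed into $g_t$.*

A wrapper has *budget $n$* if, on every instance, it draws at most $nT$ samples in expectation. Its regret against $f$ is
$$\widehat R_T(f)=\mathbb E\sum_{t=1}^T\big(V_t-v_t(f)\big)^\top\ell_t .$$
The wrapper knows $\mathcal S$, $T$, $n$ and a number $A\ge1$, and must compete with every $f$ such that $\pi(f)\ge e^{-A}$.

One constant expert per action, with $A=\log|\mathcal S|$, gives ordinary online combinatorial optimization. Allowing hidden advice is what makes sample access a real restriction. Otherwise a computationally unbounded wrapper could recompute $p_t$.

### 1.2 Related Work

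If $p_t$ is known, inverting its second-moment matrix gives full-bandit regret $O(m\sqrt{dAT})$ (Dani, Hayes and Kakade, 2008; Bubeck, Cesa-Bianchi and Kakade, 2012). The series proposed by Neu and Bartók estimates this inverse from samples. Neu and Olkhovskaya (2020) developed it into Matrix Geometric Resampling, which was then applied to Markov decision processes (Neu and Olkhovskaya, 2021; Luo, Wei and Lee, 2021). These works control the bias by summing a number of terms polynomial in $T$. Recently, Wei (2026) combined resampling with Follow-the-Perturbed-Leader (FPL) to obtain $\sqrt T$ regret for linear bandits. We know of no earlier lower bound on the regret achievable with a given number of samples.

For semi-bandits, faster resampling is known when the forecaster and the decision set have special structure. An example is the conditional resampling of Chen, Lee, Kim and Honda (2026) for FPL on $m$-sets. For arbitrary distributions, the best bound we know is the original $d$. The efficiency of inverse sampling for a single probability is classical (DeGroot, 1959), and our semi-bandit lower bound applies the sequential Cramér–Rao argument of Wolfowitz (1947).

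We borrow three other ideas. Randomized truncation of a series is standard in simulation (Rhee and Glynn, 2015). Correcting a biased estimate by an importance-weighted remainder resembles doubly robust estimation (Dudík, Langford and Li, 2011). Our hard decision set uses the well-known fact that binary matrices can be exponentially ill-conditioned (Alon and Vũ, 1997).

### 1.3 Our Results

Write
$$\mathcal R=\max\Big\{\sqrt{dAT},\ \big(d^3A^2T^3/n\big)^{1/5}\Big\}.$$
We prove the following.

- Under full-bandit feedback, a wrapper with budget $n\ge d$ has regret at most $9m\mathcal R$ on every decision set (Theorem 1).
- On a decision set with $m=4$, every wrapper with budget $n$ has regret $\Omega(\mathcal R/\log^{5/2}T)$, provided that $d$ and $A$ are at least logarithmic (Theorem 2). This is our main result.
- Under semi-bandit feedback, $d/m$ extra samples give the bias and variance guarantees of GR (Theorem 8). This divides the oracle-call bound of FPL with GR by $m$ and preserves its expected regret bound.
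- The optimal second moment of a nonnegative unbiased semi-bandit estimate from $n$ extra samples is exactly $md+d(d-m)/n$, subject to divisibility conditions (Theorem 9).

| Feedback | Samples per round | Regret |
|---|---|---|
| Semi-bandit, GR | $1+d$ | $\sqrt{mdAT}$ |
| Semi-bandit, Theorem 8 | $1+d/m$ | $\sqrt{mdAT}$ |
| Full-bandit, $m=O(1)$ | $d$ | $(dA)^{2/5}T^{3/5}$, optimal |
| Full-bandit, $m=O(1)$ | $\sqrt{dT/A}$, necessary | $\sqrt{dAT}$ |

*Table 1: Wrappers around EWA. Regrets are given up to constants, and optimality is up to logarithmic factors.*

## 2. Matrix Resampling and Its Remainder

For the upper bound, we work in the span of $\mathcal S$ and divide the losses by $m$, so that $v^\top\ell_t\in[0,1]$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\mu$ on $\mathcal S$ whose second-moment matrix $Q$ is invertible on this span and satisfies $v^\top Q^{-1}v\le d$ on $\mathcal S$. After a linear change of coordinates, we may therefore assume
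$$\mathbb E_{V\sim\mu}VV^\top=I,\qquad \|v\|_2^2\le d\quad(v\in\mathcal S).$$

Fix a round and drop the index $t$. Let $X_1,X_2,\dots$ be samples from $p$, and define
$$P=\mathbb EX_1X_1^\top,\qquad \Pi_0=I,\qquad \Pi_j=\Pi_{j-1}\big(I-X_jX_j^\top/d\big).$$
Then $\mathbb E\Pi_j=(I-P/d)^j$, and for every $M\ge1$,
$$I=\frac1d\sum_{j=0}^{M-1}(I-P/d)^jP+(I-P/d)^M. \tag{1}$$

Matrix Geometric Resampling estimates the first term of (1) applied to $\ell$. The usual approach mixes exploration into $p$ and takes $M$ so large that the second term is negligible. We instead use the exploration rounds to estimate the second term. This term is large only in directions where $p$ has little spread, so even a noisy estimate of it disturbs the forecaster little.

## 3. A Sample-Efficient Wrapper for Full-Bandit Feedback

The wrapper has parameters $M\in\mathbb N$ and $\eta,\gamma,\rho>0$ with $\gamma+\rho\le1$. We write $y=V^\top\ell$ for the observed loss.

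> **Remainder-corrected resampling.** In each round, do one of the following.
>
> 1. With probability $\rho$, play $V\sim p$, draw $X_1,\dots,X_{M-1}$, and set $\hat\ell=\frac{1}{\rho d}\sum_{j<M}\Pi_jVy$.
> 2. With probability $\gamma$, play $V\sim\mu$, draw $X_1,\dots,X_M$, and set $\hat\ell=\frac1\gamma\Pi_MVy$.
> 3. Otherwise, play $V\sim p$ and set $\hat\ell=0$.
>
> Submit $g=\eta\hat\ell$.

### 3.1 Performance Guarantees

**Theorem 1.** *Let $n\ge d$ and $A\le T/d$. On every decision set, suitably tuned remainder-corrected resampling has budget $n$ and satisfies*
$$\widehat R_T(f)\le 9m\mathcal R$$
*under full-bandit feedback, for every $f$ with $\pi(f)\ge e^{-A}$. The losses and advice may depend on earlier rounds.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$d\ge C\log T,\qquad n\ge d,\qquad C\log(nT)\le A\le T/d.$$
*Then there is a set $\mathcal S\subseteq\{0,1\}^d$ with $m=4$ on which every full-bandit wrapper with budget $n$ satisfies*
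$$\widehat R_T(f)\ge \frac{c\,\mathcal R}{\log^{5/2}T}$$
*for some instance fixed before the game and some $f$ with $\pi(f)=e^{-A}$.*

### 3.2 Number of Samples

In the range of Theorem 2, about $\sqrt{dT/A}$ samples per round are necessary and sufficient to match the regret attainable with known probabilities. If $d$ and $A$ are of order $\log T$, then any budget polynomial in $d$ and $\log T$ forces regret $T^{3/5}/\operatorname{polylog}T$. On the same instances, semi-bandit feedback permits regret $O(\sqrt{dAT})$ with $O(d)$ samples per round.

## 4. Analysis

Sections 4.1 and 4.2 prove Theorem 1. Section 4.3 constructs the hard instance, Section 4.4 bounds how fast a wrapper can make progress on it, and Section 4.5 proves Theorem 2.

Both proofs use the quantities
$$\bar n=\min\big\{n,\sqrt{dT/A}\big\},\qquad x=\frac{\mathcal R}{T}=\Big(\frac{d^3A^2}{\bar nT^2}\Big)^{1/5},\qquad \kappa=\sqrt{\frac{\bar n}{dx}}.$$
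Since $d\le\bar n\le\sqrt{dT/A}$, substitution gives
$$\sqrt{dA/T}\le x\le1,\qquad 1\le\kappa\le 1/x,\qquad d\kappa^2x=\bar n,\qquad \kappa x^3T=dA. \tag{2}$$
Moreover, $\kappa x=1$ whenever $\bar n<n$.

### 4.1 Properties of the Loss Estimates

The first term of the variance bound below is of the kind used by Neu and Olkhovskaya (2020). The second is the price of the remainder.

**Lemma 3.** *Condition on the past, and let $U\sim p$ be independent of $\hat\ell$. Then*
$$\mathbb E\hat\ell=\ell,\qquad \max_{u\in\mathcal S}|u^\top\hat\ell|\le\max\Big\{\frac M\rho,\frac d\gamma\Big\},\qquad \mathbb E(U^\top\hat\ell)^2\le\frac{2d}{\rho}+\frac{d^2}{\gamma M}.$$

**Proof.** Unbiasedness follows from (1). Each factor of $\Pi_j$ is a contraction, so $|u^\top\Pi_jV|\le d$. This gives the second claim.

Let $r_j=\Pi_j^\top U$ and $a_j=\mathbb E\|r_j\|_2^2$. Since $r_{j+1}=(I-X_{j+1}X_{j+1}^\top/d)r_j$, the sequence $(a_j)$ is nonincreasing. Reversing the order of the samples shows that $\Pi_j^\top$ and $\Pi_j$ have the same law. Hence $a_j=\mathbb E\|\Pi_jX_{j+1}\|_2^2$. From $(I-XX^\top/d)^2\preceq I-XX^\top/d$ we get
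$$\mathbb E\|\Pi_{j+1}\|_F^2\le\mathbb E\|\Pi_j\|_F^2-a_j/d.$$
It follows that $\sum_{j\ge0}a_j\le d^2$ and $a_M\le d^2/M$.

Because $y^2\le1$, the exploration case contributes at most $a_M/\gamma$ to the second moment. The first case contributes at most
$$\begin{aligned}
\frac1{\rho d^2}\,\mathbb E\Big[\Big(\sum_{j<M}r_j\Big)^{\!\top}P\Big(\sum_{j<M}r_j\Big)\Big]
&\le\frac2{\rho d^2}\sum_{j<M}\mathbb E\Big[r_j^\top P\sum_{l=0}^{M-1-j}(I-P/d)^l\,r_j\Big]\\
&\le\frac{2}{\rho d}\sum_{j<M}a_j\le\frac{2d}\rho .
\end{aligned}$$
Here we used $\mathbb E[r_{j+l}\mid r_j]=(I-P/d)^lr_j$, and then (1) with $0\preceq P\preceq dI$. ∎

### 4.2 Proof of Theorem 1

Choose
$$M=\lfloor d\kappa\rfloor,\qquad\gamma=\frac x4,\qquad\rho=\frac{\kappa x}4,\qquad\eta=\frac A{4xT}.$$
By (2), $\gamma\le\rho\le1/4$. The expected number of samples in a round is at most $1+2\rho M\le1+n/2\le n$.

Lemma 3 gives $\eta|u^\top\hat\ell_t|\le 4\eta d/x=dA/(x^2T)\le1$. The standard EWA argument, based on $e^{-z}\le1-z+z^2$ for $|z|\le1$, therefore yields
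$$\sum_t\sum_up_t(u)\big(u-v_t(f)\big)^\top\hat\ell_t\le\frac A\eta+\eta\sum_t\sum_up_t(u)(u^\top\hat\ell_t)^2 .$$
Since $M\ge d\kappa/2$, the second moment in Lemma 3 is at most $16d/(\kappa x)$. Exploration adds at most $\gamma T$ to the regret. Taking expectations and restoring the scale of the losses,
$$\frac{\widehat R_T(f)}m\le4xT+\frac{4dA}{\kappa x^2}+\frac{xT}4\le9xT. \qquad ∎$$

### 4.3 A Hard Instance

We return to the original coordinates. The construction has two groups of actions whose averages are exponentially close. A planted expert always knows which group is better, except in *decoy* situations. To reward this expert, the wrapper must submit a linear function that separates the two averages. Any such function is very large on one of two other actions, called *probes*. In a decoy, the forecaster puts a tiny mass on the probes, and these large values then tend to reduce the planted expert's weight. Recognizing a decoy takes many samples. Playing a probe gives a stronger signal, but it is expensive exactly when the signal is useful.

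**The decision set.** Fix $L\ge6$, and let $K=3\cdot2^{L-1}-2\ge94$. There are two shared coordinates, *noise* and *pad*, and $k=\lfloor(d-2)/(4L+1)\rfloor$ blocks. Each block has its own coordinates *tag* and $a_j^\pm,b_j^\pm$ for $1\le j\le L$. Any remaining coordinates are unused.

Identifying actions with sets, the *positive core actions* of a block are as follows.

| Action | Weight |
|---|---|
| $\{\text{noise},\text{pad},a_1^+,b_1^+\}$ | $2^{L-1}$ |
| $\{\text{noise},a_j^-,b_j^-,a_{j+1}^+\}$, $1\le j<L$ | $2^{L-1-j}$ |
| $\{\text{noise},a_j^-,b_j^-,b_{j+1}^+\}$, $1\le j<L$ | $2^{L-1-j}$ |

The weights sum to $K$, and we let $\nu^+$ be the corresponding probability distribution. Exchanging all superscripts gives the *negative core actions* and a distribution $\nu^-$. Put $\nu=(\nu^++\nu^-)/2$. The *probes* of the block are
$$u^\pm=\{\text{noise},\text{tag},a_L^\pm,b_L^\pm\}.$$
The set $\mathcal S$ consists of the core actions and probes of all blocks.

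Let $s_j$ be the vector equal to $1$ on $a_j^+,b_j^+$, to $-1$ on $a_j^-,b_j^-$, and to $0$ elsewhere. The telescoping identity
$$2^{L-1}s_1+\sum_{j<L}2^{L-1-j}(s_{j+1}-2s_j)=s_L$$
shows that
$$\mathbb E_{\nu^+}V-\mathbb E_{\nu^-}V=(u^+-u^-)/K. \tag{3}$$

Let $\phi$ equal $\pm(3\cdot2^{j-2}-1)$ on $a_j^\pm,b_j^\pm$ in every block, and $0$ elsewhere. Then $\phi^\top v=1$ on positive core actions, $\phi^\top v=-1$ on negative core actions, and $\phi^\top u^\pm=\pm K$.

**One round.** Let $H=2L+4$ and $\tau=1/(2\log(16T))\le1/4$. The gap $\Delta>0$ will be chosen so that
$$\beta:=\Delta/\tau\le1/K. \tag{4}$$
In particular, $\Delta K\le1/4$. Rounds are independent and identically distributed, and the following variables are drawn independently in each.

- Each block $i$ has a uniform sign $\sigma_i\in\{\pm1\}$.
- Each block has a type $\varepsilon_i$. With probability $1/2$ the block is *live*, and $\varepsilon_i=0$. Otherwise it is a *decoy*, and $\varepsilon_i$ is uniform on $\{2^{-1},\dots,2^{-H}\}$.
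- $J$ is a uniformly random block.
- $\xi$ has the Laplace density $e^{-|z|/\tau}/(2\tau)$.

The noise coordinate has loss $1/2+\xi$, clipped to $[0,1]$. Clipping occurs with probability $1/(16T)$. The pad has loss $1/2$. A tag has loss $1$ in a live block and $1/2$ in a decoy. Every other coordinate $a$ of block $i$ has loss $1/2-\Delta\sigma_i\phi_a\in[0,1]$. Thus an action $v$ of block $i$ has loss
$$v^\top\ell=\ell_{\rm noise}+\tfrac32+\tfrac12\mathbb 1\{v\text{ is a probe and }i\text{ is live}\}-\Delta\sigma_i\phi^\top v. \tag{5}$$

Let $\bar p^{\,i}$ be the distribution on block $i$ given by
$$\bar p^{\,i}=(1-\varepsilon_i)\nu+\varepsilon_i\,\mathrm{Unif}\{u^+,u^-\}.$$
The *background distribution* is $\bar p=\frac1k\sum_i\bar p^{\,i}$. The *planted advice* $v^*$ lies in block $J$. It is drawn from $\nu^{\sigma_J}$ if $J$ is live, and from $\bar p^{\,J}$ otherwise.

**The experts.** The planted expert $f^*$ recommends $v_t^*$ and has prior mass $e^{-A}$. There is also a background expert for each sequence $(v_1,\dots,v_T)\in\mathcal S^T$, with prior mass $(1-e^{-A})\prod_t\bar p_t(v_t)$.

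Because the background prior is a product, the forecaster's distribution is exactly
$$p_t=\frac{\bar p_t+o_t\,\delta_{v_t^*}}{1+o_t},\qquad o_1=\frac{e^{-A}}{1-e^{-A}},\qquad \frac{o_{t+1}}{o_t}=\frac{\exp(-g_t^\top v_t^*)}{\mathbb E_{V\sim\bar p_t}\exp(-g_t^\top V)}. \tag{6}$$
We call a sample *planted* or *background* according to the component that produced it. The wrapper does not see this label.

From now on, expectations include the random instance, and $R$ denotes the expected regret against $f^*$. Let $\mathcal F_t$ be generated by all variables of rounds $1,\dots,t$. Let $\chi_t$ indicate that $V_t$ is a probe of a live block.

**Lemma 4.** *We have $\mathbb E\sum_t\chi_t\le4R$. Moreover, if with probability at least $3/4$ no planted sample is ever drawn, then $R\ge\Delta T/4$.*

**Proof.** Fix a round. Condition on the past, the types, $v^*$, the labelled samples drawn before playing, and $V_t$. All signs remain uniform, except for $\sigma_J$ when $J$ is live. By (5), the conditional regret in this round is
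$$\tfrac12\chi_t+\Delta\,\mathbb 1\{J\text{ live}\}\big(1-\mathbb 1\{V_t\text{ in block }J\}\,\sigma_J\phi^\top V_t\big). \tag{7}$$
This is at least $1/2-\Delta K\ge1/4$ when $\chi_t=1$, and it is nonnegative otherwise. The first claim follows.

Let $E$ be the event that no planted sample is drawn in this round before playing. The tuple consisting of $\mathbb 1_E$, $\mathbb 1_EV_t$, the types and $J$ is independent of the signs. Integrating (7) over $E$ therefore gives at least
$$\Delta\,\mathbb P(E,\ J\text{ live})\ge\Delta\big(\mathbb P(E)-\tfrac12\big).$$
Since (7) is nonnegative outside $E$, the second claim follows. ∎

### 4.4 The Weight of the Planted Expert

By Lemma 4, a successful wrapper must raise $o_t$ until the planted expert can be sampled. We bound the growth of $\sqrt{o_t}$. For a distribution $\lambda$ and a function $h$, write $\lambda(h)=\mathbb E_{V\sim\lambda}h(V)$.

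The first lemma concerns a single block. It says that a vector which helps in a live block must hurt in a decoy.

**Lemma 5.** *Let $h>0$ be a function on a block such that $\log h$ is affine in the action and $\nu(h)=1$. Put $G=\max_\pm|\log h(u^\pm)|$. For $|b|\le1$ and $0<\varepsilon\le1/2$, define*
$$r_0=\frac{\frac{1+b}2\nu^+(h)+\frac{1-b}2\nu^-(h)}{\sqrt{\nu(h^2)}},\qquad r_\varepsilon=\frac{\lambda_\varepsilon(h)}{\sqrt{\lambda_\varepsilon(h^2)}},$$
*where $\lambda_\varepsilon=(1-\varepsilon)\nu+\varepsilon\,\mathrm{Unif}\{u^+,u^-\}$. Then:*

1. *$r_0^2-1\le b^2$.*
2. *If $|b|\le\beta$, then $r_0^2-1\le2\beta G/K$.*
3. *$r_\varepsilon^2-1\le-\frac\varepsilon6\min\{1,G^2\}$.*

**Proof.** The distribution in the numerator of $r_0$ has density $1\pm b$ with respect to $\nu$. This density has second moment $1+b^2$, so part 1 follows from Cauchy–Schwarz.

For part 2, let $s^2=\nu((h-1)^2)$ and $D=\nu^+(h)-\nu^-(h)$. Then $|D|\le2s$ and $r_0^2=(1+bD/2)^2/(1+s^2)$. We may assume $r_0>1$, in which case
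$$0<r_0^2-1\le\beta|D|+\beta^2s^2-s^2. \tag{8}$$
As $|D|\le2s$ and $\beta\le1/94$, this forces $s\le3\beta$. Every core action has $\nu$-mass at least $1/(2K)$. By (4), on the core we therefore have
$$|h-1|\le s\sqrt{2K}\le3\sqrt{2/K}\le\tfrac12,$$
and so $|\log h-(h-1)|\le(h-1)^2$. Applying (3) to the affine function $\log h$ gives
$$|D|\le|\nu^+(\log h)-\nu^-(\log h)|+2s^2\le2G/K+2s^2.$$
Substituting into (8) and using $2\beta+\beta^2\le1$ proves part 2.

For part 3, let $z$ be the value of $h$ at a probe attaining $G$. By Jensen's inequality on the core and $1-\varepsilon\ge\varepsilon/2$,
$$\begin{aligned}
1-r_\varepsilon^2=\min_{a\in\mathbb R}\lambda_\varepsilon\big((1-ah)^2\big)
&\ge\frac\varepsilon2\min_a\big[(1-a)^2+(1-az)^2\big]\\
&=\frac\varepsilon2\Big(1-\frac1{\cosh G}\Big).
\end{aligned}$$
The claim follows from $\cosh G\ge1+G^2/2$. ∎

Let $N_t$ be the number of samples in round $t$. Let $N_t^*$ be the largest number of background samples falling in a single block in that round. Define
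$$c_t=\frac{\beta^2}{2k}\Big(K^2\chi_t+\min\Big\{1,\frac{48H(N_t^*+1)}{K^2}\Big\}\Big),\qquad\Gamma_t=\sum_{s\le t}c_s .$$
Call a round *clean* if it has no planted sample and no clipping.

**Lemma 6.** *The process*
$$Z_t=\mathbb 1\{\text{rounds }1,\dots,t\text{ are clean}\}\,\sqrt{o_{t+1}}\,e^{-\Gamma_t},\qquad t\ge0,$$
*is a supermartingale with respect to $(\mathcal F_t)$.*

**Proof.** Condition on $\mathcal F_{t-1}$. Consider the experiment in which the noise of round $t$ is left unclipped. It agrees with the real experiment whenever the round is clean. It therefore suffices to work in this experiment, on the event that finitely many samples are drawn and none is planted.

Let $i$ be the block of $V_t$. Let $\mathcal V$ consist of the wrapper's randomness and all it sees in this round, together with $\varepsilon_i$ if $V_t$ is a probe. Both $g_t$ and $c_t$ are determined by $\mathcal V$. Since $(1+c_t)e^{-c_t}\le1$, it is enough to prove
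$$\mathbb E\big[\sqrt{o_{t+1}/o_t}\,\big|\,\mathcal V\big]\le1+c_t. \tag{9}$$

*Reduction to one block.* The likelihood of the samples depends only on the types. By (5), the likelihood of the observed loss depends only on $\sigma_i$, and also on the revealed $\varepsilon_i$ if $V_t$ is a probe. Sequential stopping does not change this factorization. Hence, given $\mathcal V$, the signs and types are independent, and all signs except $\sigma_i$ are uniform. The Laplace likelihood ratio shows that $b=\mathbb E[\sigma_i\mid\mathcal V]$ satisfies $|b|\le\beta$ for a core action and $|b|\le\beta K$ for a probe.

Now condition also on all types. The law of $v^*$ is $\frac1k\sum_jp^{*j}$, where $p^{*j}=\bar p^{\,j}$ with one exception: if $i$ is live, then $p^{*i}=\frac{1+b}2\nu^++\frac{1-b}2\nu^-$.

Let $h(v)$ be proportional to $\exp(-g_t^\top v/2)$, normalized so that $\nu(h)=1$ in block $i$. Put $r=p^{*i}(h)/\sqrt{\bar p^{\,i}(h^2)}$, which is the quantity $r_{\varepsilon_i}$ of Lemma 5. The corresponding ratio in every other block is at most $1$. By (6) and Cauchy–Schwarz over the blocks, the conditional expectation of $\sqrt{o_{t+1}/o_t}$ is
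$$\frac{\frac1k\sum_jp^{*j}(h)}{\sqrt{\frac1k\sum_j\bar p^{\,j}(h^2)}}\le\sqrt{\frac{k-1+r^2}{k}}\le1+\frac{r^2-1}{2k}. \tag{10}$$

*Probes.* If $V_t$ is a probe, parts 1 and 3 of Lemma 5 give $r^2-1\le\beta^2K^2\chi_t$. This proves (9).

*Core actions.* Here $r^2-1\le\beta^2$ for every type. Let $N\le N_t^*$ be the number of samples in block $i$. It remains to show that
$$\mathbb E[r^2-1\mid\mathcal V]\le\frac{48H(N+1)\beta^2}{K^2}. \tag{11}$$
This is immediate if $N+1>K^2$. It is also immediate if a probe of block $i$ was sampled, since the block is then a decoy.

Otherwise, let $w$ be the posterior probability that $i$ is live. The posterior probability of the type $2^{-j}$ is $w(1-2^{-j})^N/H$. Choose $j$ with $2(N+1)\le2^j<4(N+1)$. Then $1\le j\le H$, and
$$2^{-j}(1-2^{-j})^N\ge\frac1{8(N+1)}.$$
Set $\alpha=1/(48H(N+1))$. Keeping only this decoy type, Lemma 5 yields
$$\mathbb E[r^2-1\mid\mathcal V]\le w\Big(\min\big\{\beta^2,\,2\beta G/K\big\}-\alpha\min\{1,G^2\}\Big).$$
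If $G\le1$, the expression in parentheses is at most $2\beta G/K-\alpha G^2\le\beta^2/(\alpha K^2)$. If $G>1$, it is at most $\beta^2-\alpha\le\beta^4/\alpha\le\beta^2/(\alpha K^2)$, by (4). This proves (11), and (10) then gives (9). ∎

The wrapper may choose its block after looking at the samples. The next lemma shows that this gains little.

**Lemma 7.** $\ \mathbb EN_t^*\le2\,\mathbb EN_t/k+\log k$.

**Proof.** Let $N_i(s)$ count the background samples in block $i$ among the first $s$ samples of the round. Each sample increases $N_i$ with conditional probability at most $1/k$. Hence $\sum_i\exp(N_i(s)-2s/k)$ is a nonnegative supermartingale starting at $k$. Optional stopping gives $\mathbb E\exp(N_t^*-2N_t/k)\le k$, and Jensen's inequality finishes the proof. ∎

### 4.5 Proof of Theorem 2

In this proof, $O(\cdot)$ hides absolute constants. Let $L\ge6$ be the smallest integer with $K^2\ge\kappa$. Then $K^2=O(\kappa)$. By (2), $\kappa\le\sqrt T$, so $L$ and $H$ are $O(\log T)$. For $C$ large enough, the assumption $d\ge C\log T$ gives $k\ge1$ and $d/k=O(\log T)$. Set
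$$\Delta=\frac{c_0\,x}{\log^{5/2}T},$$
where $c_0\le1$ is a small absolute constant. Then $\beta K=O(c_0x\sqrt\kappa)=O(c_0)$, so (4) holds.

Suppose for a contradiction that $R<\Delta T/4$. Lemma 4 gives
$$K^2\,\mathbb E\sum_t\chi_t\le K^2\Delta T=O(\kappa xT).$$
We also claim that
$$\mathbb E\sum_t\min\Big\{1,\frac{48H(N_t^*+1)}{K^2}\Big\}=O(\kappa xT\log^2T).$$
If $\bar n<n$, this holds because $\kappa x=1$. If $\bar n=n$, use Lemma 7 together with $n\ge d$ and $k\le T$. They bound the left side by $O\big(nT\log^2T/(d\kappa)\big)$, and $n/(d\kappa)=\kappa x$ by (2).

Since $\beta^2/k=O(\Delta^2\log^3T/d)$, we conclude that
$$\mathbb E\Gamma_T=O\Big(\frac{\Delta^2\kappa xT\log^5T}{d}\Big)=O\Big(c_0^2\,\frac{\kappa x^3T}d\Big)=O(c_0^2A).$$
Fix $c_0$ small enough that $\mathbb E\Gamma_T\le A/64$, and put $\bar o=512e^{-A/2}$. Each of the following four events has probability at most $1/16$.

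1. The noise is clipped in some round. This follows from the union bound.
2. $\max_tZ_t>16\sqrt{o_1}$. This follows from Lemma 6 and the maximal inequality for nonnegative supermartingales.
3. $\Gamma_T>A/4$. This follows from Markov's inequality.
4. A planted sample is drawn in a round with $o_t\le\bar o$. The expected number of such samples is at most $\bar o\,nT$, which is at most $1/16$ because $A\ge C\log(nT)$.

Suppose that none of these events occurs. We have $o_1\le2e^{-A}\le\bar o$. If rounds $1,\dots,t$ are clean, then
$$o_{t+1}=Z_t^2e^{2\Gamma_t}\le256\,o_1e^{A/2}\le\bar o,$$
so round $t+1$ is clean as well. By induction, no planted sample is ever drawn.

This happens with probability at least $3/4$, so Lemma 4 gives $R\ge\Delta T/4$, a contradiction. Therefore $R\ge\Delta T/4$. Since $R$ is an average over instances drawn before the game, one such instance has regret at least $c_0\mathcal R/(4\log^{5/2}T)$. ∎

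## 5. Improved Bounds for Semi-Bandit Feedback

Fix a round with $V\sim p$. Write $q_i=\mathbb EV_i$, and let $U\sim p$ be independent of everything else. Given samples $X_1,X_2,\dots$ and a cap $M\in\mathbb N\cup\{\infty\}$, GR outputs $K_iV_i\ell_i$, where
$$K_i=\min\big(\{s:X_{s,i}=1\}\cup\{M\}\big).$$
It waits for every coordinate of $V$ to reappear. This can take $d-m+1$ samples on average, for example when $m-1$ coordinates are fixed and the last is uniform among the rest. We show that it suffices to wait for one random coordinate.

Let $Q_s$ be the set of coordinates of $V$ that appear in none of $X_1,\dots,X_{s-1}$.

> **Anchored resampling.**
>
> 1. Choose an anchor $J$, giving each coordinate of $V$ probability $1/m$. With the remaining probability, choose no anchor and output $\hat\ell=0$.
> 2. Draw $X_1,X_2,\dots$ until $J$ reappears or $M$ samples have been drawn. Let $N$ be the number drawn.
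> 3. Output $\displaystyle\hat\ell_i=\ell_i\sum_{s=1}^N\frac{m}{|Q_s|}\mathbb 1\{i\in Q_s\}$.

**Theorem 8.** *For every $p$, anchored resampling satisfies $\hat\ell\ge0$ and*
$$\mathbb E\hat\ell_i=\big(1-(1-q_i)^M\big)\ell_i\quad(q_i>0),\qquad\mathbb E(U^\top\hat\ell)^2\le2md-m\sum_iq_i,\qquad\mathbb EN\le\frac dm.$$

**Proof.** Condition on $V$, $U$ and the whole sequence $(X_s)$. For $s\le M$, we have $s\le N$ exactly when $J\in Q_s$, which has probability $|Q_s|/m$. Averaging over the anchor gives
$$\mathbb E_J\hat\ell_i=K_iV_i\ell_i,\qquad\mathbb E_JN=\frac1m\sum_iK_iV_i .$$
The claims about $\mathbb E\hat\ell_i$ and $\mathbb EN$ follow from $\mathbb E[K_iV_i]=1-(1-q_i)^M$.

For $s\le M$, let $z_s=m\,\mathbb 1\{J\in Q_s\}\,|U\cap Q_s|/|Q_s|$, with $z_s=0$ if $Q_s$ is empty. Then $0\le z_s\le m$ and $U^\top\hat\ell\le\sum_sz_s$. Bounding the earlier factor of each product $z_sz_{s'}$ by $m$, we obtain
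$$\mathbb E_J(U^\top\hat\ell)^2\le m\sum_{s\le M}(2s-1)\,|U\cap Q_s|=m\sum_iU_iV_iK_i^2 .$$
Finally, $\mathbb E[U_iV_iK_i^2]\le2-q_i$, by the second moment of the geometric distribution. ∎

Theorem 1 of Neu and Bartók (2016) bounds the expected regret of FPL with exponential perturbations and GR by
$$\frac{m(\log(d/m)+1)}\eta+2\eta mdT+\frac{dT}{eM}.$$
Its proof uses only three properties of the estimates: nonnegativity, the formula for the mean, and the bound $2md$ on the second moment. It therefore holds unchanged for anchored resampling, which makes at most $1+d/m$ oracle calls per round in expectation. Likewise, EWA with $M=\infty$ has regret at most $A/\eta+\eta mdT$, which gives the entry in Table 1.

No further saving is possible without raising the variance. Call an estimator *admissible* if it works as follows. It sees $V\sim p$ and the semi-bandit feedback, and draws an almost surely finite number $N$ of extra samples. It outputs $\hat\ell\ge0$ such that, for all $p$ and $\ell$, $\mathbb E\hat\ell_i=\ell_i$ whenever $q_i>0$.

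**Theorem 9.** *Consider decision sets whose actions have exactly $m$ ones.*

1. *If $n$ is a positive integer multiple of $d/m$, then some admissible estimator satisfies, for all $p$ and $\ell$,*
$$\mathbb EN\le n,\qquad\mathbb E(U^\top\hat\ell)^2\le md+\frac{d(d-m)}n.$$
2. *Let $\mathcal S$ consist of $k=d/m\ge2$ disjoint actions, let $p$ be uniform, and let $\ell$ be the all-ones vector. For every $n>0$, every admissible estimator with $\mathbb EN\le n$ satisfies*
$$\mathbb E(U^\top\hat\ell)^2\ge md+\frac{d(d-m)}n.$$

**Proof.** For part 1, average $r=nm/d$ runs of anchored resampling with $M=\infty$, independent given $V$. The conditional mean of each run has coordinates $\ell_i^*=V_i\ell_i/q_i$, and Cauchy–Schwarz gives $\mathbb E(U^\top\ell^*)^2\le md$. Since $\sum_iq_i=m$, the second moment of the average is at most
$$\frac{2md-m^2}r+\Big(1-\frac1r\Big)md=md+\frac{d(d-m)}n .$$

For part 2, let the actions be $u_1,\dots,u_k$ and put $W_j=u_j^\top\hat\ell/m$. If the losses on $u_j$ were zero, nonnegativity and unbiasedness would force $W_j=0$. These losses are not observed when $V\ne u_j$, so $W_j=0$ almost surely on that event. Hence $\mathbb E[W_j\mid V=u_j]=1/p(u_j)$ for every $p$ of full support.

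Fix $j$, condition on $V=u_j$, and take expectations under uniform $p$. Write $W=W_j$ and $n_j=\mathbb EN<\infty$. We may assume $\mathbb EW^2<\infty$. Raise $p(u_j)$ by a small $\theta>0$, keeping the other masses equal to each other, and let $\Lambda_\theta$ be the likelihood ratio of the $N$ samples. As $W\ge0$,
$$\frac1{1/k+\theta}-k=\mathbb E[W(\Lambda_\theta-1)]\ge2\,\mathbb E\big[W(\sqrt{\Lambda_\theta}-1)\big]. \tag{12}$$
By Wald's identity,
$$\mathbb E(\sqrt{\Lambda_\theta}-1)^2\le-\mathbb E\log\Lambda_\theta=O(\theta^2).$$
So $2(\sqrt{\Lambda_\theta}-1)/\theta$ is bounded in $L^2$ as $\theta\downarrow0$. It converges pointwise, and therefore weakly, to the score $Y$ of the samples. Wald's identities give $\mathbb EY=0$ and $\mathbb EY^2=n_jk^2/(k-1)$.

Dividing (12) by $\theta$ and passing to the limit gives $\mathbb E[WY]\le-k^2$. Cauchy–Schwarz then yields $n_j\operatorname{Var}(W)\ge k^2(k-1)$.

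Finally, remove the conditioning. Since $\frac1k\sum_jn_j\le n$, convexity gives
$$\mathbb E(U^\top\hat\ell)^2=\frac{m^2}{k^2}\sum_j\mathbb E[W_j^2\mid V=u_j]\ge m^2\sum_j\Big(1+\frac{k-1}{n_j}\Big)\ge md+\frac{d(d-m)}n. \qquad ∎$$

## 6. Conclusions and Open Problems

The cost of replacing importance weights by samples depends sharply on the feedback. Under semi-bandit feedback, $d/m$ extra samples keep the worst-case variance bound within a factor of two of the bound for known weights, and the trade-off is exact. Under full-bandit feedback, the optimal regret needs about $\sqrt{dT/A}$ samples per round. With fewer samples, the regret grows as the fifth root of the ratio by which the budget falls short. The polynomial sample cost of Matrix Geometric Resampling is therefore unavoidable for a black-box method.

Theorem 2 concerns the interface of Figure 1. It does not apply to a learner that reads the forecaster's parameters, tilts its distribution between draws, or submits nonlinear loss functions. It is open whether a similar bound survives under these stronger forms of access, or for a uniform prior on polynomially many experts. Within our model, the factor $\log^{5/2}T$ and budgets below $d$ remain open. Our construction also relies on an exponentially thin face of the decision polytope. It would be useful to know the optimal trade-off for well-conditioned decision sets such as paths and matchings.

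## References

N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, 1997.

S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

B. Chen, J. Lee, C. Kim, and J. Honda. A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem. arXiv:2603.11764, 2026.

V. Dani, T. Hayes, and S. Kakade. The price of bandit information for online optimization. *NIPS 20*, 2008.

M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 30, 1959.

M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

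H. Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. *NeurIPS*, 2021.

G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 17, 2016. arXiv:1503.05087.

G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020.

G. Neu and J. Olkhovskaya. Online learning in MDPs with linear function approximation and bandit feedback. *NeurIPS*, 2021.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

C.-Y. Wei. Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818, 2026.

J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, 18, 1947.
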